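# A SHORT PROOF OF FURUKAWA'S EXISTENCE THEOREM FOR MARKOVIAN DECISION PROCESSES WITH COMPACT ACTION SPACES

Claude

*Autonomous unpublished manuscript*

Furukawa proved that a discounted Markovian decision process with bounded reward has an optimal stationary policy, provided that the feasible actions form closed subsets of a compact Euclidean set, varying measurably with the state, and that the reward and the law of motion are continuous in the action, the latter setwise. We give a short proof which quotes no selection theorem. One elementary lemma on zeros of functions yields both the measurability of the maximal reward and the maximizing policy. Under the same measurability and continuity assumptions, the proof applies to any measurable state space and any compact metric action space, and it gives the convergence of policy improvement.

**1. Introduction.** We consider a Markovian decision process with state space $S$, compact action space $A$, feasible sets $A(s)\subset A$, law of motion $q$, bounded reward $r$ and discount factor $0\le\beta<1$. A policy may be randomized and may use the whole past. The question is whether some rule "take action $f(s)$ in state $s$", with $f$ measurable, does at least as well as every policy from every initial state.

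Blackwell [2] answered this affirmatively for finite $A$, and Maitra [12] for compact $A$ under continuity conditions in both state and action. The main theorem of Furukawa [6, Theorem 4.2] requires continuity in the action only. It allows $A(s)$ to vary measurably with $s$, and takes $S$ to be a Borel set and $A$ a compact Euclidean set. Its proof uses six lemmas on set-valued and implicit functions, together with a characterization of optimal policies derived from further selection lemmas. Schäl [14], [15] and Himmelberg, Parthasarathy and Van Vleck [9] later treated rewards that are upper semicontinuous in the action, also by way of selection theorems.

The shortest earlier route known to us combines the contraction principle and a verification argument with the measurable maximum theorem [1, Theorem 18.19]. The difficulty then lies in that theorem, whose usual proof has three stages. One constructs selectors by the successive approximations of Kuratowski and Ryll-Nardzewski [11]. One then produces a dense sequence of selectors (a Castaing representation), to show that the maximum is measurable. Finally one shows that the set of maximizers is a measurable set-valued function, by results on zero sets and intersections, so that the selection theorem can be applied again.

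Here the three stages are replaced by one step and its repetition. We describe the feasible set by an equation $g(s,a)=0$, where $g\ge0$ is measurable in $s$ and continuous in $a$. For a function $u$ of the same regularity, a single formula shows that its maximum $m(s)$ on this set is measurable. The maximizers are then described by an equation of the same kind,
$$g+|u-m|=0 .$$
So the step can be repeated, with the coordinates of $a$ in place of $u$, and the successive maxima are the coordinates of the policy. No selector is approximated, and no set-valued function has to be proved measurable. Apart from elementary facts about compactness and integration, only Banach's fixed point theorem is quoted.

The ingredients are classical. Breaking ties by successive maximization goes back to Filippov [5], Dubins and Savage [4] and Olech [13]. It is used in [6], and a recent direct treatment is [16, Claim A.2]. Testing for zeros on a countable dense set is a familiar device; see [8] and [1, Chapter 18]. The appendix of Carlier and Zhang [3] is close in spirit, proving measurability of value functions directly, but it takes its selectors from [11]. The contraction argument is that of [2], and the telescoping identity of Section 3 is standard (cf. [7]). What we contribute is the arrangement of the proof around Lemma 4.1, where keeping the equation instead of the set makes the intermediate theory unnecessary.

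Section 3 contains the verification argument and Section 4 the existence theorem. Section 5 deduces the convergence of Howard's routine [10] in the form given in [6]. We do not treat semicontinuous rewards, or the results of [6, Section 3] in the absence of continuity assumptions.

**2. Preliminaries.** Let $S$ be a nonempty measurable space, for instance a Borel subset of a Polish space. Let $A$ be a nonempty compact metric space with metric $\rho$ and its Borel field, and fix a dense sequence $b_1,b_2,\dots$ in $A$. Products such as $SA$ carry the product $\sigma$-field. We write $M(X)$ for the Banach space of bounded measurable real functions on $X$, with the supremum norm $\|\cdot\|$. Inequalities between functions hold at every point, and $x^+=\max(x,0)$.

Each $A(s)$ is a nonempty closed subset of $A$. The law of motion $q$ is a probability kernel from $SA$ to $S$, the reward $r$ belongs to $M(SA)$, and $0\le\beta<1$.

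A *policy* $\pi=\{\pi_1,\pi_2,\dots\}$ is a sequence of probability kernels, where $\pi_n$ gives the distribution of the action $a_n$ given the history $(s_1,a_1,\dots,s_n)$ and assigns mass one to $A(s_n)$. The next state $s_{n+1}$ is drawn from $q(\cdot\mid s_n,a_n)$. We write $e_\pi$ for expectation under $\pi$, regarded as a function of the initial state $s_1$. The *return* of $\pi$ is
$$I(\pi)=e_\pi\Big[\sum_{n=1}^\infty\beta^{n-1}r(s_n,a_n)\Big]\in M(S).$$
A *selector* is a measurable $f:S\to A$ with $f(s)\in A(s)$ for every $s$. It determines the *stationary* policy $f^\infty$, under which $a_n=f(s_n)$. A policy $\pi^*$ is *optimal* if $I(\pi^*)\ge I(\pi)$ for every policy $\pi$.

**3. Optimality equation.** We first reduce the problem to solving an equation and attaining the supremum in it.

DEFINITION 3.1. For $w\in M(S)$ and a selector $f$, put
$$Lw(s,a)=r(s,a)+\beta\int_S w(t)\,dq(t\mid s,a),\qquad L_fw(s)=Lw(s,f(s)),$$
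$$Tw(s)=\sup_{a\in A(s)}Lw(s,a).$$
The equation $Tw=w$ is the *optimality equation*.

Then $Lw\in M(SA)$ and $L_fw\in M(S)$, and $Tw$ is bounded. Each of the three operators shrinks supremum distances by the factor $\beta$.

LEMMA 3.1. *If $w\in M(S)$, $f$ is a selector, and $L_fw=Tw=w$, then $f^\infty$ is optimal and $I(f^\infty)=w$.*

PROOF. For any policy $\pi$ and any $w\in M(S)$, conditioning on the history up to $a_n$ gives
$$e_\pi[Lw(s_n,a_n)-w(s_n)]=e_\pi[r(s_n,a_n)+\beta w(s_{n+1})-w(s_n)].$$
Multiply by $\beta^{n-1}$ and sum. Since $r$ and $w$ are bounded, the series converge absolutely, and the terms in $w$ on the right telescope. Thus
$$I(\pi)-w=\sum_{n=1}^\infty\beta^{n-1}e_\pi[Lw(s_n,a_n)-w(s_n)].\tag{3.1}$$
As $Tw=w$ and $\pi_n$ is carried by $A(s_n)$, every term of this sum is at most zero. As $L_fw=w$, every term is zero when $\pi=f^\infty$. Hence $I(\pi)\le w=I(f^\infty)$. ∎

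**4. Existence of an optimal stationary policy.** It remains to show that $Tw$ is measurable and is attained by a selector. Both facts will come from Lemma 4.1.

DEFINITION 4.1. Let $\mathcal C$ be the class of real functions on $SA$ that are measurable in $s$ for each $a$ and continuous in $a$ for each $s$ (Carathéodory functions). A function $g\in\mathcal C$ is a *constraint* if $g\ge0$ and the compact set
$$Z_g(s)=\{a\in A;\ g(s,a)=0\}$$
is nonempty for every $s$.

LEMMA 4.1. *Let $g$ be a constraint and let $u\in\mathcal C$. Then $m(s)=\max_{a\in Z_g(s)}u(s,a)$ is measurable. Moreover*
$$g'(s,a)=g(s,a)+|u(s,a)-m(s)|$$
*is a constraint, and $Z_{g'}(s)$ is the set of points of $Z_g(s)$ at which this maximum is attained.*

PROOF. Let $c$ be real. We have $m(s)\ge c$ exactly when the nonnegative continuous function $g(s,\cdot)+(c-u(s,\cdot))^+$ has a zero. Since $A$ is compact, this happens exactly when its infimum is zero, and the infimum may be taken over the dense sequence $\{b_j\}$. Therefore
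$$\{s;\ m(s)\ge c\}=\Big\{s;\ \inf_j\big[g(s,b_j)+(c-u(s,b_j))^+\big]=0\Big\},$$
which is a measurable set. So $m$ is measurable and $g'\in\mathcal C$. Finally $g'\ge0$, and $g'(s,a)=0$ if and only if $a\in Z_g(s)$ and $u(s,a)=m(s)$. Such a point $a$ exists for each $s$. ∎

LEMMA 4.2. *For every constraint $g$ there is a measurable $f:S\to A$ with $f(s)\in Z_g(s)$ for all $s$.*

PROOF. Suppose first that $A\subset R^d$, as in [6], and let $u_i(a)$ be the $i$th coordinate of $a$. Starting from $g_0=g$, apply Lemma 4.1 to $g_{i-1}$ and $u_i$, for $i=1,\dots,d$. This gives measurable functions $m_i$ and constraints
$$g_i=g_{i-1}+|u_i-m_i|.\tag{4.1}$$
The set $Z_{g_d}(s)$ is nonempty and lies in $Z_g(s)$, and any point of it has coordinates $m_1(s),\dots,m_d(s)$. So $f=(m_1,\dots,m_d)$ is as required.

For general $A$, use (4.1) with $u_i(a)=\rho(a,b_i)$ for all $i\ge1$. The nonempty compact sets $Z_{g_i}(s)$ decrease, so they have a common point $f(s)\in Z_g(s)$. It satisfies $\rho(f(s),b_i)=m_i(s)$ for every $i$, and these distances determine it uniquely. The inverse image under $f$ of the open ball with center $b_i$ and radius $c$ is the measurable set $\{m_i<c\}$. Every open set is a countable union of such balls, so $f$ is measurable. ∎

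ASSUMPTION (I). For each $a\in A$, the distance $\rho(a,A(s))$ is measurable in $s$.

In [6] the map $s\mapsto A(s)$ is assumed Borel measurable for the Hausdorff metric $h$. This implies (I), because $|\rho(a,K)-\rho(a,K')|\le h(K,K')$ for nonempty closed sets $K,K'$.

THEOREM 4.1. *Under Assumption (I), for each $u\in\mathcal C$ the function $m(s)=\max_{a\in A(s)}u(s,a)$ is measurable, and there is a selector $f$ with $u(s,f(s))=m(s)$ for all $s$.*

PROOF. The function $g(s,a)=\rho(a,A(s))$ is a constraint with $Z_g(s)=A(s)$. Apply Lemma 4.1 to $g$ and $u$, and then Lemma 4.2 to $g'$. ∎

The remaining two assumptions are those of [6].

ASSUMPTION (II). For each $s\in S$, the function $r(s,\cdot)$ is continuous on $A$.

ASSUMPTION (III). For each $s\in S$ and $w\in M(S)$, the function $a\mapsto\int_S w(t)\,dq(t\mid s,a)$ is continuous on $A$.

THEOREM 4.2. *Under Assumptions (I), (II) and (III), there is an optimal stationary policy. Its return $w^*$ is the unique solution in $M(S)$ of the optimality equation. Consequently a policy is optimal if and only if its return solves that equation.*

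PROOF. For $w\in M(S)$ we have $Lw\in\mathcal C$ by (II) and (III), so $Tw$ is measurable by Theorem 4.1. Thus $T$ is a contraction of the Banach space $M(S)$ into itself, and by Banach's theorem it has a unique fixed point $w^*$. Theorem 4.1, applied to $Lw^*$, gives a selector $f$ with $L_fw^*=Tw^*=w^*$. By Lemma 3.1, $f^\infty$ is optimal and has return $w^*$. A policy $\pi$ is therefore optimal exactly when $I(\pi)=w^*$, which gives the last assertion. ∎

Taking $S$ to be a Borel set and $A\subset R^d$, we obtain Theorem 4.2 of [6].

REMARK. The Borel implicit function lemma [6, Lemma 4.6] was not needed, but it also follows. Assume (I), let $u:SA\to R^k$ have components in $\mathcal C$, and let $\phi:S\to R^k$ be measurable with $\phi(s)\in u(s,A(s))$ for all $s$. Then $\rho(a,A(s))+|u(s,a)-\phi(s)|$ is a constraint, and Lemma 4.2 gives a selector $f$ with $u(s,f(s))=\phi(s)$ for all $s$.

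**5. Algorithm for finding an optimal policy.** Identity (3.1) also gives Theorem 5.1 of [6], together with the usual geometric error bound.

LEMMA 5.1. *Let $f$ be a selector.*

(a) $L_fI(f^\infty)=I(f^\infty)$.

(b) *If $w\in M(S)$ and $L_fw\ge w$, then $I(f^\infty)\ge L_fw$.*

PROOF. Take $\pi=f^\infty$ in (3.1). If $w$ is the fixed point of the contraction $L_f$, all terms of the sum vanish, so $w=I(f^\infty)$. This proves (a). In case (b), all terms are nonnegative and the first equals $L_fw-w$. ∎

THEOREM 5.1. *Under Assumptions (I), (II) and (III), let $f_0$ be any selector. Given $f_n$, put $w_n=I(f_n^\infty)$ and choose a selector $f_{n+1}$ with $L_{f_{n+1}}w_n=Tw_n$. Then*

(a) $w_0\le w_1\le\cdots\le w^*=\sup_\pi I(\pi)$, *and* $\|w^*-w_n\|\le\beta^n\|w^*-w_0\|$;

(b) *if $f_{N+1}=f_N$ for some $N$, then $f_N^\infty$ is optimal.*

REMARK. All the selectors required here exist by Theorem 4.1.

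PROOF. By Lemma 5.1 (a), $L_{f_{n+1}}w_n=Tw_n\ge L_{f_n}w_n=w_n$. Lemma 5.1 (b) and Theorem 4.2 now give
$$w_n\le Tw_n\le w_{n+1}\le w^*.\tag{5.1}$$
Hence $0\le w^*-w_{n+1}\le Tw^*-Tw_n\le\beta\|w^*-w_n\|$, and (a) follows. If $f_{N+1}=f_N$, then $w_{N+1}=w_N$, so $Tw_N=w_N$ by (5.1). Theorem 4.2 then gives (b). ∎

#### REFERENCES

[1] ALIPRANTIS, C. D. and BORDER, K. C. (2006). *Infinite Dimensional Analysis* (3rd ed.). Springer, Berlin.

[2] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[3] CARLIER, G. and ZHANG, K. S. (2020). Existence of solutions to principal-agent problems with adverse selection under minimal assumptions. arXiv:1902.06552.

[4] DUBINS, L. E. and SAVAGE, L. J. (1965). *How to Gamble if You Must*. McGraw-Hill, New York.

[5] FILIPPOV, A. F. (1962). On certain questions in the theory of optimal control. *SIAM J. Control* **1** 76–84.

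[6] FURUKAWA, N. (1972). Markovian decision processes with compact action spaces. *Ann. Math. Statist.* **43** 1612–1622.

[7] HERNÁNDEZ-LERMA, O. and LASSERRE, J. B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer, New York.

[8] HIMMELBERG, C. J. (1975). Measurable relations. *Fund. Math.* **87** 53–72.

[9] HIMMELBERG, C. J., PARTHASARATHY, T. and VAN VLECK, F. S. (1976). Optimal plans for dynamic programming problems. *Math. Oper. Res.* **1** 390–394.

[10] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes*. Wiley, New York.

[11] KURATOWSKI, K. and RYLL-NARDZEWSKI, C. (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **13** 397–403.

[12] MAITRA, A. (1968). Discounted dynamic programming on compact metric spaces. *Sankhyā Ser. A* **30** 211–216.

[13] OLECH, C. (1965). A note concerning set-valued measurable functions. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **13** 317–321.

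[14] SCHÄL, M. (1974). A selection theorem for optimization problems. *Arch. Math.* **25** 219–224.

[15] SCHÄL, M. (1975). Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete* **32** 179–196.

[16] SLUTSKY, K., SODIN, M. and WENNMAN, A. (2026). A measurable equivariant Weierstrass theorem. arXiv:2607.05542.
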